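# Sound Probabilistic Verification of ReLU Networks Is Fixed-Parameter Tractable

Claude

*Autonomous unpublished manuscript*

## Abstract

Sound probabilistic verifiers compute bounds that certainly contain the probability of an event over a neural network. Verifiers that partition the input space into boxes need time exponential in the input dimension, even for linear classifiers. We show that this dependence can be avoided. For a network of any depth with $k$ ReLUs, we deterministically compute bounds of width $\varepsilon$ in time $2^{O(k)}$ times a fixed polynomial in the instance size and $1/\varepsilon$. The result covers discrete and continuous inputs, including Bayesian networks of bounded treewidth, and needs no assumption on the weights. For mixtures of uniform and Gaussian inputs, we obtain the same running time for *relative* error $\varepsilon$, however rare the event is. This task contains non-probabilistic verification, and our dependence on $k$ is optimal under the Exponential Time Hypothesis. As a consequence, the volume of a cube cut by logarithmically many arbitrary halfspaces has a deterministic fully polynomial approximation scheme.

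## 1. Introduction

Many requirements on a neural network concern its behaviour under an input distribution. A safety requirement limits

$$\mathbb P[\mathsf{net}(x)\text{ is unsafe}], \tag{1}$$

and demographic parity asks that

$$\frac{\mathbb P[\mathsf{net}(x)=\texttt{yes}\mid x\in\text{group }1]}{\mathbb P[\mathsf{net}(x)=\texttt{yes}\mid x\in\text{group }2]}\ge\gamma . \tag{2}$$

Sampling estimates such quantities in any dimension, but its answer can be wrong. Boetius, Leue and Sutter (2025) instead give a *sound* verifier, PV, which refines certain bounds by splitting the input space into boxes. They prove termination under a non-degeneracy assumption, without a rate. On their MiniACSIncome benchmark, the obstacle is the input dimension: PV times out on a network of only ten neurons when there are eight input variables. They also point out that the #P-hardness of the exact problem leaves open which instances can be solved.

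We ask whether certainty about a probability has to cost more than ordinary verification. Non-probabilistic verification of a network with $k$ ReLUs takes $2^k$ linear programs, so it is polynomial in the input dimension. We show that sound probability bounds can be computed with the same type of running time. Our main contributions are

- an algorithm for bounds of absolute width $\varepsilon$ in time $2^{O(k)}\operatorname{poly}(s,1/\varepsilon)$, where $s$ is the instance size, for a broad class of discrete and continuous distributions (Theorem 5.1),
- an algorithm for bounds of relative width $\varepsilon$ in the same time for mixtures of uniform and Gaussian distributions, which covers arbitrarily rare failures in (1) and arbitrarily small groups in (2) (Theorem 5.2), and
- lower bounds showing that the second result is optimal in $k$, cannot be extended to discrete inputs, and is out of reach for box partitions (Proposition 5.6).

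## 2. Related Work

**Table 1.** Cost of bounding a probability in dimension $n$ with $k$ ReLUs or linear constraints.

| Approach | Guarantee | Absolute error | Relative error |
|---|---|---|---|
| Box partitions | sound | $2^{\Omega(n)}$ | $2^{\Omega(n)}$ |
| Sampling, random walks | probably sound | polynomial | $2^{k}\operatorname{poly}$, log-concave inputs |
| Gopalan, Klivans and Meka (2010) | sound | $(n/\varepsilon)^{O(k)}$ | $(n/\varepsilon)^{O(k^2)}$, non-negative knapsack constraints |
| This paper | sound | $2^{O(k)}\operatorname{poly}$ | $2^{O(k)}\operatorname{poly}$, uniform or Gaussian inputs |

FairSquare (Albarghouthi et al., 2017) and PV use boxes because their probabilities are easy to compute. Li et al. (2026) develop input subdivision further. Partitions into polytopes (Converse et al., 2020) and weighted model integration (Morettin et al., 2024) move the difficulty to integration, which is #P-hard for a cube cut by one halfspace (Dyer and Frieze, 1988). Marzari et al. (2023) prove that counting unsafe inputs is #P-complete. Froese et al. (2025) study non-probabilistic verification with the input dimension as the parameter.

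The closest deterministic counting result is that of Gopalan, Klivans and Meka (2010). They approximate each halfspace by a branching program and multiply the programs, which puts the number of halfspaces in the exponent of $n/\varepsilon$. Enumerating the seeds of the generators of Gopalan, O'Donnell, Wu and Zuckerman (2010), O'Donnell et al. (2022) or Qin et al. (2026) takes time superpolynomial in $1/\varepsilon$.

Volumes can be approximated by randomised algorithms (Dyer et al., 1991). Deterministically, Ando and Kijima (2016) treat a constant number of knapsack constraints. Barvinok and Rudelson (2024) approximate the volume of an orthant cut by $k$ equations within a factor $2^{O(k)}$. For either of our problems, we know of no earlier deterministic algorithm that is polynomial in $n$ and $1/\varepsilon$ with a degree independent of $k$.

Several of our tools are classical. The compression step combines the decomposition of Bentley (1980), as analysed by Monier (1980), with the rounding of Beck and Fiala (1981). Discrepancy methods for boxes and their use in merge-and-reduce schemes go back to Beck (1981) and Chazelle and Matoušek (1996); see also Phillips (2008). Writing a volume as a density under an exponentially tilted measure follows Barvinok and Hartigan (2010). Bounding Fourier integrals by the Brascamp–Lieb inequality follows Ball (1989) and Rudelson and Vershynin (2015).

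## 3. Preliminaries and Problem Statement

We write $[t]^+=\max(t,0)$, and $s$ denotes the bit length of the instance. All algorithms are deterministic, and running times count bit operations. The letter $C$ denotes absolute constants that may change between occurrences.

### 3.1. Probabilistic Verification of Neural Networks

We regard the satisfaction function as part of the network. A *network with $k$ ReLUs* computes $z_1,\dots,z_k$, where $z_j$ is a rational affine function of $x\in\mathbb R^n$ and $[z_1]^+,\dots,[z_{j-1}]^+$. Its output $g(x)$ is a rational affine function of $x$ and all $[z_j]^+$. This permits any depth and skip connections. A minimum or maximum of two values costs one ReLU.

Our task is to bound $p=\mathbb P[g(x)\ge0]$. All results also hold for the event $g(x)>0$. Following Boetius et al. (2025), a *verification problem* asks whether $f_{\rm Sat}(p_1,\dots,p_v)\ge0$ for several such probabilities.

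Once we fix which $z_j$ are positive, all $z_j$ and $g$ become affine in $x$, with coefficients of polynomial bit length. Therefore

$$\{g\ge0\}\text{ is a disjoint union of }2^k\text{ sets, each defined by }k+1\text{ linear inequalities.} \tag{3}$$

Some of these inequalities are strict.

### 3.2. Input Distributions

**Definition 3.1 (Tractable Distribution).** A tractable distribution is given by a rooted directed acyclic graph. Each node describes a distribution on a non-empty set of coordinates, its *scope*, and is of one of three types.

- A *leaf* is a univariate distribution. Given $m$, we can compute in time $\operatorname{poly}(s,m)$ a list of $m$ rationals whose empirical distribution function is within $2/m$ of the true one.
- A *product node* combines two children with disjoint scopes independently.
- A *sum node* is a mixture, with rational weights, of two children with the same scope.

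These are the usual probabilistic circuits. They include product distributions, mixtures and one-hot encoded variables. A Bayesian network of treewidth $w$ with $q$ values per variable has such a representation of size $q^{w+1}$ times a polynomial (Darwiche, 2003). This covers MiniACSIncome.

**Definition 3.2 (Gaussian–Uniform Mixture).** A *basic product* has independent coordinates. Each is uniform on an interval or is Gaussian conditioned on an interval, which in the Gaussian case may be unbounded. A *Gaussian–uniform mixture* is an explicitly listed mixture of affine images of basic products. All finite parameters are rational.

We use the standard fact that the logarithms of univariate Gaussian and exponential integrals, and the associated moments and quantiles, can be evaluated to $t$ bits in time $\operatorname{poly}(s,t)$.

## 4. Algorithm

By (3), it suffices to bound $\mathbb P[Ax\le b]$ for a matrix $A$ with $d\le k+1$ rows.

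### 4.1. Absolute Bounds

For distributions on $\mathbb R^d$, define

$$\operatorname{dist}(\mu,\nu)=\sup_{b\in\mathbb R^d}\big|\mu(\{y\le b\})-\nu(\{y\le b\})\big|.$$

By taking limits, the same bound holds when some inequalities are strict. A *$\delta$-summary* of a random vector is a finitely supported distribution within distance $\delta$ of its law.

Algorithm 1 computes a summary of $Ax$ from the leaves upwards. Rounding to a grid would need $(1/\delta)^d$ points. The procedure Compress (Lemma A.1) instead rounds the *weights* of the points to multiples of $1/m$, so at most $m$ points survive.

> **Algorithm 1: Summarise$(A,\delta)$**
>
> 1. Let $\delta_0$ be $\delta$ divided by the number of nodes. Let $m$ be the least power of two with $m\ge(2\cdot144^d/\delta_0)^2$.
> 2. At a leaf for $x_i$, take the uniform distribution on the points $tA_{:,i}$, where $t$ runs through the leaf's list of length $m$.
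> 3. At a product node, convolve the children's results and apply Compress.
> 4. At a sum node, mix the children's results and apply Compress.
> 5. Return the result at the root.

### 4.2. Relative Bounds

An event can be rare because it lies in a tail or because it is thin. We handle tails by exponential tilting. For a basic product and $\lambda\in(0,\infty)^d$, let

$$\Phi(\lambda)=\lambda\cdot b+\sum_{i=1}^n\ln\mathbb E\,e^{-(A^{\mathsf T}\lambda)_ix_i}-\sum_{j=1}^d\ln\lambda_j . \tag{4}$$

Near the minimum of $\Phi$, the probability is a known factor times the integral of a product density over an affine subspace of codimension $d$. This integral is at least $C^{-d}$.

The subspace has probability zero, so a summary cannot evaluate the integral directly. Thickening the subspace by $\varepsilon$ in each direction would cost $\varepsilon^{-d}$. Our main technical result, Proposition B.3, avoids this loss. After we eliminate the coordinates that dominate the normal directions, few spatial cells and few frequencies determine the integral.

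> **Algorithm 2: RelativeBounds$(A,b,\varepsilon)$**
>
> 1. Decide by linear programming whether the probability is zero.
> 2. Find $\lambda$ with $\Phi(\lambda)\le\min\Phi+1$, and form the subspace integral.
> 3. While some coordinate vector projects onto the normal space with squared length above $1/8$, eliminate that coordinate.
> 4. List the relevant unit cubes $\mathcal Q$ using Summarise, and the relevant frequencies $\Xi$ using graph search.
> 5. Evaluate the contribution of each pair in $\mathcal Q\times\Xi$ using Summarise.
> 6. Add the contributions and undo the tilt.

## 5. Theoretical Analysis

The proofs are in the appendix. Every polynomial below has a degree independent of $k$ and $n$, and $\varepsilon\in(0,1)$.

**Theorem 5.1 (Absolute Bounds).** *Given a network with $k$ ReLUs and a tractable distribution, one can compute $\ell\le p\le u$ with $u-\ell\le\varepsilon$ in time $2^{O(k)}\operatorname{poly}(s,1/\varepsilon)$.*

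**Theorem 5.2 (Relative Bounds).** *Given a network with $k$ ReLUs and a Gaussian–uniform mixture, one can decide whether $p=0$ and otherwise compute $\ell\le\ln p\le u$ with $u-\ell\le\varepsilon$, in time $2^{O(k)}\operatorname{poly}(s,1/\varepsilon)$.*

By continuity, $g\ge0$ holds throughout a box exactly when $g<0$ has probability zero under the uniform distribution on it. Theorem 5.2 therefore contains non-probabilistic verification. The two theorems also give completeness with a rate.

**Corollary 5.3 (Quantitative Completeness).** *For tractable distributions, suppose interval arithmetic decides $f_{\rm Sat}\ge0$ on the box $\prod_i[p_i-\Delta,p_i+\Delta]$ for some unknown $\Delta\in(0,1]$. Then the verification problem can be solved in time $2^{O(k)}\operatorname{poly}(s,1/\Delta)$, plus $O(\log(2/\Delta))$ interval evaluations.*

*For Gaussian–uniform mixtures, (2) can be decided within the same time bound if its two sides are positive and their logarithms differ by at least $\Delta$, regardless of the sizes of the groups.*

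Branch and bound often settles a branch after splitting only a few ReLUs. In that case only those splits enter the exponent.

**Corollary 5.4 (Branch and Bound).** *Consider a disjoint union of $R$ branches, each a box intersected with at most $D$ halfspaces. Its probability can be bounded in time $2^{O(D)}\operatorname{poly}(R,s,1/\varepsilon)$, to absolute width $\varepsilon$ for tractable distributions and to relative width $\varepsilon$ for basic products.*

**Corollary 5.5 (Volumes).** *For any rational $A$ with $d$ rows, the volume of $\{x\in[0,1]^n:Ax\le b\}$ can be approximated within a factor $1+\varepsilon$ in deterministic time $2^{O(d)}\operatorname{poly}(s,1/\varepsilon)$. The same holds for any polytope in $\mathbb R^n$ given by $n+d$ inequalities.*

Our last result shows the limits of these statements.

**Proposition 5.6 (Lower Bounds).**

1. *Under the Exponential Time Hypothesis, $2^{O(k)}$ cannot be replaced by $2^{o(k)}$ in Theorem 5.2, even for one hidden layer and uniform inputs.*
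2. *Unless $\mathrm P=\mathrm{NP}$, Theorem 5.2 does not extend to the uniform distribution on $\{0,1\}^n$, even for $k=1$.*
3. *Unless $\mathrm{FP}=\#\mathrm P$, neither theorem holds with $\log(1/\varepsilon)$ in place of $1/\varepsilon$, even for $k=0$.*
4. *Let $g(x)=\sum_ix_i-n/2$ with $x$ uniform on $[0,1]^n$. Bounds obtained from $R$ boxes, each entirely satisfied or entirely violated, have $u-\ell\ge1-R\,2^{-n}$. For fixed $n$, width $\varepsilon$ requires $R=\Omega(\varepsilon^{-(n-1)})$.*

## 6. Conclusion

Sound probability bounds for ReLU networks can be computed in time polynomial in the input dimension and the inverse error. The only exponential dependence is on the number of ReLUs, as in non-probabilistic verification. Our results are theoretical: the constants are large, and we report no experiments. Corollary 5.4 suggests combining ReLU splitting with a practical version of Summarise.

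## Impact Statement

This work may help to audit networks for rare failures and for unfair treatment of small groups. Its bounds concern the stated input model and do not establish that this model describes the deployed system.

## A. Absolute Bounds

**Lemma A.1 (Compress).** *Let $m\ge2$ be a power of two, and let $\mu$ be a rational distribution on a set $P$ of at most $m^2$ points of $\mathbb Q^d$. In polynomial time one can compute a distribution $\nu$ on $P$ whose weights are multiples of $1/m$, with $\operatorname{dist}(\mu,\nu)\le2\cdot144^d/\sqrt m$.*

*Proof.* For $P'\subseteq P$ and $0\le j\le d$, define a family $\mathcal F(P',j)$ of subsets. If $j=0$ or $|P'|\le1$, it is $\{P'\}$. Otherwise, sort $P'$ by coordinate $j$, divide it into a lower half $P^-$ and an upper half $P^+$, and put

$$\mathcal F(P',j)=\mathcal F(P^-,j)\cup\mathcal F(P^+,j)\cup\mathcal F(P^-,j-1).$$

Let $B(L,j)=\sum_{i\le j}\binom Li$, so that $B(L,j)=B(L-1,j)+B(L-1,j-1)$. If $|P'|\le2^L$, induction gives two properties.

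- (a) Each point belongs to at most $B(L,j)$ members of $\mathcal F(P',j)$.
- (b) Each set $\{y\in P':y_1\le b_1,\dots,y_j\le b_j\}$ is a disjoint union of at most $B(L,j)$ members.

Property (a) is immediate from the recursion. For (b), if no point of $P^+$ has $y_j\le b_j$, use $\mathcal F(P^-,j)$. Otherwise every point of $P^-$ has $y_j\le b_j$, and we use $\mathcal F(P^-,j-1)$ and $\mathcal F(P^+,j)$.

Take $\mathcal F=\mathcal F(P,d)$, $L=2\log_2m$ and $B=B(L,d)$. The recursion makes $O(3^L)$ calls, and

$$B\le12^d(1+1/12)^L\le12^dm^{1/4}.$$

We now round $a=m\mu\in\mathbb Q^P$ to integers, starting from $a'=a$. Call a member of $\mathcal F$ *large* if $a'$ is fractional at more than $2B$ of its points. Replace $a'$ by a vertex of the polytope with these constraints:

- the currently integral coordinates stay fixed;
- $\lfloor a\rfloor\le a'\le\lceil a\rceil$;
- the sums of $a'$ and $a$ agree on $P$ and on every currently large set.

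The current vector is feasible, since a large set was large in every earlier round. Suppose it has $t>0$ fractional coordinates. Then $t\ge2$, as its total is the integer $m$. By (a), fewer than $t/2$ sets are large. A vertex therefore has fewer than $t/2+1\le t$ fractional coordinates.

After at most $|P|$ rounds, $a'$ is integral. The data of each linear program are integers and sums of entries of $a$, so bit lengths do not accumulate. Once a set stops being large, its sum changes by at most $2B$ in total. By (b), $\nu=a'/m$ satisfies $\operatorname{dist}(\mu,\nu)\le2B^2/m\le 2\cdot144^d/\sqrt m$. ∎

**Lemma A.2 (Summarise).** *Algorithm 1 computes a $\delta$-summary of $Ax$ in time $(2^ds/\delta)^{O(1)}$.*

*Proof.* At each node, compare the result with the law of $\sum_iA_{:,i}x_i$, summed over the scope. We claim that the error is at most $\delta_0$ times the number of nodes reachable from that node, itself included.

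At a leaf, $\{t:tA_{:,i}\le b\}$ is an interval, so the error is at most $4/m\le\delta_0$. At a sum node, the error before compression is at most the larger of the children's errors.

At a product node, the error before compression is at most the sum of the children's errors. To see this, replace one summand at a time and condition on the other, which only translates the orthant. The children have no common descendant because their scopes are disjoint.

Compression adds at most $\delta_0$, which proves the claim. Each distribution has at most $m^2$ points, and each point is a sum of at most $n$ leaf points. The time bound follows. ∎

*Proof of Theorem 5.1.* Use Lemma A.2 with $\delta=\varepsilon/2^{k+1}$ for each set in (3). The sum of the estimates is within $\varepsilon/2$ of $p$. ∎

Summaries also integrate products. We write $\operatorname{TV}$ for total variation.

**Lemma A.3.** *Let $\nu$ be a $\delta$-summary of $Y\in\mathbb R^d$. Let $g_1,\dots,g_d$ be piecewise smooth functions of finite total variation that vanish at $+\infty$. Then*

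$$\Big|\mathbb E\prod_jg_j(Y_j)-\int\prod_jg_j(y_j)\,d\nu(y)\Big|\le\delta\prod_j\operatorname{TV}(g_j).$$

*Proof.* Each $g_j$ is a signed mixture, of total weight $\operatorname{TV}(g_j)$, of indicators of open or closed left half-lines. Multiplying these representations gives a signed mixture of orthant indicators. ∎

## B. Integrating over Affine Subspaces

Integrals over affine subspaces use Euclidean volume, and in dimension zero they are point evaluations. We define the density of a linear image by integrating over fibres. For log-concave inputs, this density is log-concave (Prékopa, 1973). Such a density $\rho$ is bounded and is continuous off the boundary of its convex support. It satisfies

$$\rho\big((w+z)/2\big)\ge\sqrt{\rho(w)\rho(z)}. \tag{5}$$

We write $\hat\rho(t)=\int\rho(w)e^{it\cdot w}dw$.

Call $U=(U_1,\dots,U_n)$ *standardised* if the $U_i$ are independent with log-concave densities $f_i$, $|\mathbb EU_i|\le1/n$, and their standard deviations lie in $[1/2,1]$.

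### B.1. Fourier Estimates

**Lemma B.1.** *For standardised $U$, we have $f_i\le2$ and $\operatorname{TV}(f_i)\le4$. There is an absolute rational constant $c\in(0,1)$ with $|\hat f_i(t)|\le(1+ct^2)^{-1/2}$.*

*Proof.* A univariate log-concave density with standard deviation $\sigma$ is at most $1/\sigma$ (Lovász and Vempala, 2007). Unimodality gives $\operatorname{TV}(f_i)\le4$, and hence $|\hat f_i(t)|\le4/|t|$. This settles $|t|\ge8$.

For $0<|t|<8$, put $\tau=\min(|t|,1)/48$ and fix any phase $\vartheta$. The set of $y\in[-3,3]$ for which $ty-\vartheta$ is within $\tau$ of $2\pi\mathbb Z$ has length at most $(|t|+2)\,2\tau/|t|\le1/8$. Its probability is thus at most $1/4$. Chebyshev's inequality gives $\mathbb P[|U_i|>3]\le1/4$. Therefore

$$\mathbb E\cos(tU_i-\vartheta)\le1-(1-\cos\tau)/2\le1-ct^2/2\le(1+ct^2)^{-1/2}$$

for a sufficiently small absolute $c$. Maximising over $\vartheta$ gives the claim. ∎

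Let $\psi(t)=\prod_i(1+ct_i^2)^{-1/2}$. The *leverage* of coordinate $i$ in a subspace $G\subseteq\mathbb R^n$ is $\|P_Ge_i\|^2$, where $P_G$ is the orthogonal projection.

**Lemma B.2.** *Suppose $\dim G\le d$, all leverages in $G$ are at most $\beta$, and $\alpha>\beta$. Then $\int_G\psi(t+y)^\alpha dt\le C_{\alpha,\beta}^{\,d}$ for every $y\in\mathbb R^n$.*

*Proof.* We use the geometric Brascamp–Lieb inequality (Ball, 1989). It states that if unit vectors $v_i\in G$ and weights $\beta_i>0$ satisfy $\sum_i\beta_iv_iv_i^{\mathsf T}=P_G$, then

$$\int_G\prod_ig_i(v_i\cdot t)^{\beta_i}dt\le\prod_i\Big(\int_{\mathbb R}g_i\Big)^{\beta_i}$$

for all non-negative integrable $g_i$.

Drop the factors of $\psi$ with leverage zero, which are at most one. For the others write $P_Ge_i=\sqrt{\beta_i}\,v_i$, and take $g_i(x)=(1+c(\sqrt{\beta_i}x+y_i)^2)^{-\alpha/(2\beta_i)}$. Since $(1+\beta a)^{1/\beta}$ is non-increasing in $\beta$ for $a\ge0$,

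$$\int g_i=\int(1+c\beta_ix^2)^{-\alpha/(2\beta_i)}dx\le\int(1+c\beta x^2)^{-\alpha/(2\beta)}dx<\infty.$$

The claim follows from $\sum_i\beta_i=\dim G$. ∎

### B.2. The Subspace Integral

**Proposition B.3.** *Let $U$ be standardised, with joint density $f$. Suppose each $U_i$ is a leaf as in Definition 3.1 and each $f_i$ can be evaluated in polynomial time. Let $\mathcal L$ be a rational affine subspace of codimension $d\ge1$ that meets the interior of the support of $f$. Then $I=\int_{\mathcal L}f$ can be computed within $\eta\in(0,1)$ in time $(2^ds/\eta)^{O(1)}$.*

*Proof.* Call a quantity *moderate* if it is at most $(2^ds/\eta)^{O(1)}$.

**Step 1: Eliminating coordinates.** Suppose coordinate $i$ has leverage $\beta_i>1/8$ in the normal space of $\mathcal L$. Deleting this coordinate maps $\mathcal L$ bijectively onto an affine subspace of codimension $d-1$ and multiplies volumes by $\sqrt{\beta_i}$. On $\mathcal L$, the deleted coordinate is a rational affine function of the others.

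Repeat this at most $d$ times. We reach a subspace $\mathcal L'$ whose normal space has all leverages at most $1/8$. Let $U'$ consist of the remaining variables.

Let $V$ be spanned by the normal space of $\mathcal L'$ and the gradients of the affine functions that express the deleted coordinates through the remaining ones. Then $r=\dim V\le d$. If $r=0$, the deleted coordinates are constant and $\mathcal L'$ is the whole space, so $I$ is explicit. Assume $r\ge1$.

Gram–Schmidt and scaling by powers of two give a rational matrix $T$ whose columns form an orthogonal basis of $V$ with lengths in $[1,2]$. Let $\rho$ be the density of $W=T^{\mathsf T}U'\in\mathbb R^r$, and let $\mathcal A=T^{\mathsf T}\mathcal L'$. Integrating along $V^\perp$ gives

$$I=J\int_{\mathcal A}\rho\,h. \tag{6}$$

Here $J\le8^{d/2}2^d\le6^d$ is a computable product of Jacobians. The function $h$ is the product of the deleted densities, each evaluated at a rational affine function. In particular, $0\le h\le2^d$. The subspace $\mathcal A$ meets the interior of the support of $\rho$.

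Put $\Psi(t)=\psi(Tt)$, so that $|\hat\rho|\le\Psi\le1$ by Lemma B.1. Let $\mathcal N$ be the normal space of $\mathcal A$. The map $T$ does not decrease lengths and sends $\mathcal N$ onto the normal space of $\mathcal L'$. Lemma B.2, with $(\alpha,\beta)=(3/2,1)$ and $(1/4,1/8)$, gives

$$\int_{\mathbb R^r}\Psi^{3/2}\le C^d,\qquad\sup_{y}\int_{\mathcal N}\Psi(\xi+y)^{1/4}d\xi\le C^d. \tag{7}$$

The second bound implies $\int_{\mathcal N}|\hat\rho|\le C^d$. By Fourier inversion, the marginal of $\rho$ on $\mathcal N$ is at most $C^d$ almost everywhere, and by log-concavity everywhere. That is,

$$\int_{\mathcal A+y}\rho\le C^d\quad\text{for all }y. \tag{8}$$

Set $\eta'=\eta/(3\cdot6^d)$. Each of the next three steps changes the integral in (6) by at most $\eta'$.

**Step 2: Few cubes.** Partition $\mathbb R^r$ into half-open unit lattice cubes. By comparing volumes, a ball of radius $O(\sqrt r)$ meets at most $C^r$ of them. Let $M=\sup\rho$ and $\theta\in(0,1)$. We have $\mathbb E\|W\|^2\le4(r+1)\le8r$, so $\mathbb P[\|W\|\le4\sqrt r]\ge1/2$.

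Suppose $\rho(w)\ge\theta M$. By (5), $\rho((w+z)/2)\ge\sqrt\theta\,\rho(z)$ for all $z$. The ball of radius $2\sqrt r$ around $w/2$ therefore has probability at least $2^{-r-1}\sqrt\theta$. Some cube meeting it has probability at least $C^{-d}\sqrt\theta$.

The probability of a cube is a signed sum of $2^r$ orthant probabilities. Hence any summary of $W$ with accuracy below $2^{-r}C^{-d}\sqrt\theta$ has a point $a$ in that cube, and $\|w-2a\|\le6\sqrt r$.

Compute one such summary. Let $\mathcal Q$ consist of the cubes whose lower corner lies within $7\sqrt r$ of $2a$ for some point $a$ of the summary. They can be listed coordinate by coordinate, in $C^d$ steps per point. Their union $\Omega$ contains $\{\rho\ge\theta M\}$.

Fix $z$ with $\rho(z)\ge M/2$. For $w\notin\Omega$, (5) gives

$$\rho(w)\le\sqrt{\theta M\rho(w)}\le\sqrt{2\theta}\,\rho\big((w+z)/2\big).$$

Since $(\mathcal A+z)/2$ is a translate of $\mathcal A$, (8) yields $\int_{\mathcal A\setminus\Omega}\rho h\le C^d\sqrt\theta$. Choose $\theta$, with $1/\theta$ moderate, so that this is at most $\eta'$. By Lemma A.2, $|\mathcal Q|$ is moderate.

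By the Cauchy–Binet formula, some set of $\dim\mathcal A$ coordinates parametrises $\mathcal A$ with Jacobian $J_1\le2^{r/2}$. We find it by trying all sets. In particular, $\operatorname{vol}(\mathcal A\cap\Omega)\le2^d|\mathcal Q|$.

**Step 3: Few frequencies.** The inequality $1+c(x+y)^2\le(1+cx^2)^2e^{2y^2}$ gives

$$\Psi(t')\ge e^{-\|T(t'-t)\|^2}\Psi(t)^2\ge64^{-r}\Psi(t)^2\quad\text{if }\|t'-t\|_\infty\le1. \tag{9}$$

Let $\delta\in(0,1)$ and $\delta'=64^{-r}\delta^2$. Join lattice points at $\ell_\infty$-distance one. Let $\Xi$ be the component of the origin in $\{q\in\mathbb Z^r:\Psi(q)\ge\delta'\}$. Then $\Xi=-\Xi$.

By (9), $\Psi\ge64^{-r}\delta'^2$ on the unit cube at each $q\in\Xi$. The first bound in (7) therefore gives $|\Xi|\le(2^d/\delta)^{O(1)}$. Graph search lists $\Xi$ with at most $3^r|\Xi|$ evaluations of the rational function $\Psi^2$. Connectivity also gives $\|q\|_\infty\le|\Xi|$ for $q\in\Xi$.

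If $\Psi(t)\ge\delta$, then $\Psi\ge\delta$ on the segment from $0$ to $t$. By (9), rounding this segment down gives a path in $\Xi$, and every lattice point at $\ell_\infty$-distance less than one from $t$ belongs to $\Xi$. Consequently,

$$\chi(t)=\sum_{q\in\Xi}\prod_{j=1}^r\big[1-|t_j-q_j|\big]^+$$

lies in $[0,1]$ and equals one wherever $\Psi\ge\delta$. With the Fejér kernel $F(y)=(1-\cos y)/(\pi y^2)$, it is the Fourier transform of

$$K(w)=\sum_{q\in\Xi}\cos(q\cdot w)\prod_{j=1}^rF(w_j).$$

The error $E=\rho-\rho*K$ thus satisfies $|\hat E|\le\delta^{1/8}\Psi^{7/8}$.

We need to bound $E$ on $\mathcal A$, which may be a null set. Let $E_\tau$ be its convolution with a Gaussian density of variance $\tau$. Then $\hat E_\tau$ is integrable and $|\hat E_\tau|\le|\hat E|$. Apply Fourier inversion, Plancherel's theorem along $\mathcal N^\perp$, the Cauchy–Schwarz inequality and (7):

$$\begin{aligned}
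\int_{\mathcal A}E_\tau^2
&\le\int_{\mathcal N^\perp}\Big(\int_{\mathcal N}|\hat E(\xi+\zeta)|\,d\xi\Big)^2d\zeta\\
&\le\delta^{1/4}\int_{\mathcal N^\perp}\Big(\int_{\mathcal N}\Psi(\xi+\zeta)^{1/4}d\xi\Big)\Big(\int_{\mathcal N}\Psi(\xi+\zeta)^{3/2}d\xi\Big)d\zeta
\;\le\;C^d\delta^{1/4}.
\end{aligned}$$

Since $\mathcal A$ meets the interior of the convex support of $\rho$, it meets the boundary in a null subset of $\mathcal A$. Elsewhere the bounded function $E$ is continuous, so $E_\tau\to E$ as $\tau\to0$. Fatou's lemma gives $\int_{\mathcal A}E^2\le C^d\delta^{1/4}$. Hence

$$\Big|\int_{\mathcal A\cap\Omega}E\,h\Big|\le C^d|\mathcal Q|^{1/2}\delta^{1/8}.$$

As $\mathcal Q$ is already fixed, this is at most $\eta'$ for a moderate $1/\delta$. Then $|\Xi|$ is moderate.

**Step 4: Evaluating the terms.** It remains to compute $\int_{\mathcal A\cap\Omega}(\rho*K)h$. For $Q\in\mathcal Q$, let $Y$ be the point of $\mathcal A$ whose parametrising coordinates are uniform on the corresponding sides of $Q$. Take these coordinates independent of each other and of $U'$. The integral is the sum, over $Q\in\mathcal Q$ and $q\in\Xi$, of

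$$J_1\,\mathbb E\Big[\mathbf 1_Q(Y)\,h(Y)\,\cos\big(q\cdot(Y-W)\big)\prod_{j=1}^rF(Y_j-W_j)\Big]. \tag{10}$$

The integrand is a product of at most $3d+1$ univariate functions of rational affine forms in independent variables. Every factor except the cosine vanishes at infinity and has total variation at most $C$. For the factors of $h$ this is Lemma B.1, and for $F$ it follows from $|F'(y)|\le C/(1+y^2)$.

Let $w_Q$ be the lower corner of $Q$. Replace the cosine by zero when its argument is farther than $\Gamma$ from $q\cdot w_Q$. When $Y\in Q$, that distance is at most $\|q\|(\sqrt r+\|W\|)$. By Markov's inequality, (10) changes by at most $C^d\|q\|/\Gamma$. The truncated cosine has total variation at most $2\Gamma+2$.

Choose a sufficiently large moderate $\Gamma$, and then a summary of the affine forms with moderate inverse accuracy. Lemmas A.2 and A.3 evaluate (10) within $\eta'/(|\mathcal Q||\Xi|)$ in moderate time. Adding the terms and multiplying by $J$ completes the proof. ∎

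## C. Relative Bounds

**Lemma C.1.** *Let $x$ follow a basic product, let $A$ have $d\ge1$ rows, all non-zero, and put $P=\mathbb P[Ax\le b]$. One can decide whether $P=0$, and otherwise compute $\ln P$ within $\varepsilon$, in time $(2^ds/\varepsilon)^{O(1)}$.*

*Proof.* We have $P>0$ exactly when some interior point of the support satisfies $Ax<b$. Linear programming decides this. Assume that it holds.

**Finding the tilt.** Below, $\operatorname{poly}$ denotes polynomials in $s$. By the usual size bounds for linear programs, the support contains a cube of side $2^{-\operatorname{poly}}$, within distance $2^{\operatorname{poly}}$ of the origin, on which every slack is at least some $\sigma=2^{-\operatorname{poly}}$. This cube has probability at least $\exp(-2^{\operatorname{poly}})$. Therefore

$$\Phi(\lambda)\ge-2^{\operatorname{poly}}+\sum_j(\sigma\lambda_j-\ln\lambda_j).$$

Since $\Phi(1,\dots,1)\le2^{\operatorname{poly}}$, the convex function $\Phi$ has a minimiser $\lambda^*$ with $\lambda_j^*\le2^{\operatorname{poly}}$.

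At the minimiser, $1/\lambda_j^*=b_j-(A\bar x)_j$, where $\bar x$ is the mean of $x$ after reweighting by $e^{-\lambda^*\cdot Ax}$. This mean has norm at most $2^{\operatorname{poly}}$, so $\lambda_j^*\ge2^{-\operatorname{poly}}$.

On the resulting box, $\Phi$ is $2^{\operatorname{poly}}$-Lipschitz, and it and its gradient can be evaluated in polynomial time. The ellipsoid method (Grötschel et al., 1988) finds a rational $\lambda$ with $\Phi(\lambda)\le\min\Phi+1$ in polynomial time.

**Passing to a subspace.** Let $f_0$ be the density of $x$. Give $(X,Y)\in\mathbb R^n\times[0,\infty)^d$ the density

$$f_0(x)\,e^{-\lambda\cdot(Ax+y-b)-\Phi(\lambda)}.$$

By (4), this is a probability density. Its coordinates are independent and log-concave. Let $\pi$ be the density of $S=AX+Y$. Substituting $y=b-Ax$ gives $\pi(b)=Pe^{-\Phi(\lambda)}$.

Shift and scale the coordinates of $(X,Y)$ by rationals to obtain a standardised vector $U\in\mathbb R^{n+d}$ with density $f$. Write $S=BU+b_0$, and let $\mathcal L=\{v:Bv+b_0=b\}$ and $I=\int_{\mathcal L}f$. The matrix $B$ has rank $d$, and $\mathcal L$ meets the interior of the support of $f$. Since $\pi(b)=\det(BB^{\mathsf T})^{-1/2}I$,

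$$\ln P=\Phi(\lambda)-\tfrac12\ln\det(BB^{\mathsf T})+\ln I. \tag{11}$$

**Bounding $I$ from below.** The concave function $\ln\pi$ has a supergradient at the interior point $b$. Thus $\pi(y)\le\pi(b)e^{-2\vartheta\cdot(y-b)}$ for some $\vartheta$ and all $y$. Set $\Phi=\infty$ outside $(0,\infty)^d$. For every $z$ with $\pi(z)>0$,

$$e^{-1}\le e^{\Phi(\lambda-\vartheta)-\Phi(\lambda)}=\mathbb E\,e^{\vartheta\cdot(S-b)}\le\sqrt{\pi(b)}\int\sqrt\pi\le2^d\sqrt{\pi(b)/\pi(z)},$$

where the last step uses (5). Hence $\pi(b)\ge e^{-2}4^{-d}\sup\pi$.

Up to an affine change of argument, $\det(BB^{\mathsf T})^{1/2}\pi$ is the density of the orthogonal projection of $U$ onto the normal space of $\mathcal L$. This projection has second moment at most $d+1\le2d$. With probability at least $1/2$, it lies in a ball of radius $2\sqrt d$, whose volume is at most $C^d$. The supremum of its density is therefore at least $C^{-d}$, and so $I\ge C^{-d}$.

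Proposition B.3 with $\eta=\varepsilon C^{-d}/4$ now gives $\ln I$ within $\varepsilon/2$. The other terms of (11) can be evaluated in polynomial time. ∎

*Proof of Theorem 5.2.* For each mixture component and each set in (3), substitute the component's affine map into the inequalities. Decide exactly those inequalities that become constant. The others can be made non-strict without changing the probability, and Lemma C.1 applies to them.

This writes $p$ as a non-negative combination of at most $2^ks$ probabilities. We know which of them vanish, and we compute the logarithms of the others within $\varepsilon/4$. A non-negative sum preserves multiplicative error. Evaluating the logarithm of the sum within a further $\varepsilon/4$ gives the bounds. ∎

## D. Consequences and Lower Bounds

*Proof of Corollary 5.3.* Apply Theorem 5.1 with $\varepsilon=1/2,1/4,\dots$, and stop when the interval evaluation of $f_{\rm Sat}$ is conclusive. Once $\varepsilon\le\Delta$, the computed box lies in the stated one. Interval arithmetic is monotone under inclusion, so the procedure stops.

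The logarithm of the left side of (2) is a signed sum of four log-probabilities. The same procedure with Theorem 5.2 stops once $\varepsilon<\Delta/4$. ∎

*Proof of Corollary 5.4.* Treat each branch separately. For absolute bounds, append to $Ax$ the coordinate $\sum_i\mathbf 1[x_i\notin I_i]$, where $\prod_iI_i$ is the box, and require it to be at most zero. At a leaf, the preimage of an orthant is still an interval. The proof of Lemma A.2 is therefore unchanged, and we use accuracy $\varepsilon/(2R)$.

For relative bounds, condition on the box if its probability is positive. This gives another basic product, to which Lemma C.1 applies. ∎

*Proof of Corollary 5.5.* The first claim is Lemma C.1. For the second, use the slacks of $n$ linearly independent inequalities as coordinates, and find their maxima by linear programming. The polytope is then a box cut by $d$ halfspaces. ∎

*Proof of Proposition 5.6.*

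1. Take a 3-CNF formula with $n$ variables and $m$ clauses, with no variable repeated within a clause. Read its literals as $x_i$ or $1-x_i$, and define on $[0,1]^n$
$$g(x)=\tfrac12-\sum_i\min(x_i,1-x_i)-\sum_{\text{clauses}}\Big[1-\sum\text{literals}\Big]^+ .$$
This uses $n+m$ ReLUs in one layer. Near a satisfying assignment $g>0$, so $p>0$. If the formula is unsatisfiable, rounding any $x$ falsifies some clause. The literals of that clause sum to at most $\sum_i\min(x_i,1-x_i)$, so $g(x)\le-1/2$ and $p=0$. The hypothesis excludes time $2^{o(n+m)}$ for 3-SAT (Impagliazzo et al., 2001).

2. The function $g(x)=-|a\cdot x-t|$ needs one ReLU. It has $p>0$ exactly when the subset-sum instance $(a,t)$ is solvable.

3. For positive integers $a_i$ and $t$, computing the volume of $\{x\in[0,1]^n:a\cdot x\le t\}$ is #P-hard (Dyer and Frieze, 1988). By inclusion–exclusion, this volume is a multiple of $1/(n!\prod_ia_i)$. Polynomially many bits of precision determine it.

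4. The lower corner of a satisfied box has $g\ge0$, so its side lengths sum to at most $n/2$. The same holds for a violated box, using its upper corner. By the inequality of arithmetic and geometric means, each box has volume at most $2^{-n}$. This proves the first claim.

   For $t\le1/2$, the slab $\{0\le g\le t\}$ has volume at least $c_nt$ for some $c_n>0$. It is disjoint from the violated boxes, and each satisfied box covers volume at most $t^n$ of it. Thus $u-\ell\ge c_nt-Rt^n$. For small $\varepsilon$, taking $t=2\varepsilon/c_n$ gives $R\ge\varepsilon/t^n=\Omega(\varepsilon^{-(n-1)})$. ∎
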